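# Sharp Uniform Concentration of the Regularized Laplacian Matrix along the Erdős–Rényi Graph Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact rate, with its constant, at which the norm and the spectral gap of the regularized Laplacian matrix concentrate uniformly along the sparse Erdős–Rényi graph process. With the regularization $\tau=np-1$, they stay close to $1\pm(np)^{-1/2}$. In the natural units, their largest outward deviation during the process is $(1+o(1))(\log n/2n)^{2/3}$, and their largest inward deviation is $(2+o(1))(\log n)^{1/3}n^{-2/3}$. The average degree may run from any constant larger than 1 to any power of $\log n$. For fixed $\tau$, we show that the extreme eigenvalues converge to the parabolic Airy line ensemble as $np$ crosses $1+\tau$. The main tool is a comparison with Dyson Brownian motion that remains accurate for events of polynomially small probability.

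## 1. Introduction

Let $(U_{ij})_{i<j}$ be independent and uniform on $[0,1]$, and join the vertices $i,j\in[n]$ when $U_{ij}<p$. This gives the Erdős–Rényi graph $G(n,p)$ for each $p$, and the Erdős–Rényi graph process as $p$ increases. Write $A_p$ and $D_p$ for the adjacency and degree matrices. For $\tau>0$, the regularized Laplacian matrix is
$$\mathcal L(A_{p,\tau})=I-(D_p+\tau)^{-1/2}A_{p,\tau}(D_p+\tau)^{-1/2},\qquad A_{p,\tau}=A_p+\frac\tau n\bar1\bar1^{\top}.$$
Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n=\|\mathcal L(A_{p,\tau})\|$.

Regularization restores concentration in sparse graphs. For a single $p$ and $r\geq1$, Le, Levina and Vershynin [18] proved that, with probability at least $1-e^{-r}$,
$$\|\mathcal L(A_{p,\tau})-\mathcal L(\mathbb EA_{p,\tau})\|\le Cr^2\tau^{-1/2}(1+np/\tau)^{5/2}.$$
Chen, Hu and Li [6] lowered the exponent $5/2$ to $1/2$. Following Lugosi, Mendelson and Zhivotovskiy [20], they also sought bounds that hold for all $p$ simultaneously. Their regularized bound requires $np\ge2\log n$ and is small only if $\tau\gg np$. Without regularization they obtain $|\,\|\mathcal L(A_p)\|-1|\le C(np)^{-1/2}$ uniformly over $np\ge\log^4n$; see also [13]. They propose to study how regularization affects uniform concentration.

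Finer information is available for other matrices. The nontrivial extreme eigenvalues of $A_p$ have Tracy–Widom fluctuations when $np\gg n^{1/3}$ [19], Gaussian fluctuations at smaller polynomial degrees [11, 14], and Poisson statistics for sparser graphs [1]. Random regular graphs have Tracy–Widom fluctuations at every fixed degree [15]. Sharp uniform laws are known for the minor process of a Wigner matrix [2, 21]. For the regularized Laplacian, Dall'Amico, Couillet and Tremblay [7] singled out $\tau=np-1$ through its relation to the Bethe Hessian matrix of [22]. At bounded degree, the results of [4, 8, 24] control the edge of that matrix to first order, for a single $p$.

In Section 2 we state our main result, Theorem 2.1, which gives the exact uniform deviation for this regularization. Theorems 2.2 and 2.3 describe the local and the long-time behavior of the process. In Section 3 we follow the inverse of the Bethe Hessian matrix as edges are added. In Section 4 we compare the process with Dyson Brownian motion and prove the theorems.

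Several ideas come from earlier work. Section 3 is a form of the method of characteristics [25], which Henheik and Knowles [12] have adapted to a Bernoulli flow for the adjacency matrix. Woodbury expansions around a local approximation appear in [15]. Iterating a comparison to reach small probabilities is in the spirit of Erdős and Xu [9]. Our Gaussian step takes the place of the theorem of Landon and Yau [17]; it uses an expansion of symmetric functions of the kind studied in [10].

We use the following notation. Constants $C,c>0$ may change from line to line. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-\infty})$, meaning $O(n^{-m})$ for every $m$. We write $X\prec Y$ if $X\le n^{\alpha}Y$ w.o.p. for every $\alpha>0$. The closed $\alpha$-neighborhood of a set $\mathcal B$ in the maximum norm is $\mathcal B^\alpha$. Finally, $\ell=n^{1/3}$, the standard basis is $e_1,\dots,e_n$, and $e_*=\bar1/\sqrt n$.

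## 2. Main result

### 2.1. A sharp uniform concentration law for the regularized Laplacian matrix

Rescale the two ends of the spectrum of $\mathcal L(A_{p,\tau})$ by
$$\xi_i^+(p,\tau)=\frac{2(1+\tau)}{\tau}\,n^{2/3}\Big(\sqrt{1+\tau}\,(1-\lambda_{i+1})-1\Big),$$
$$\xi_i^-(p,\tau)=\frac{2(1+\tau)}{\tau}\,n^{2/3}\Big(\sqrt{1+\tau}\,(\lambda_{n+1-i}-1)-1\Big).$$
Thus $\xi_1^+$ describes the spectral gap and $\xi_1^-$ the norm.

**Theorem 2.1.** *Fix $1<d_1<d_2$ and $C_0>0$. Let $I_n$ be an interval with*
$$[d_1/n,\,d_2/n]\subset I_n\subset[d_1/n,\,(\log n)^{C_0}/n].$$
*Let $\tau_p$, possibly random, satisfy $\sup_{p\in I_n}|(1+\tau_p)/(np)-1|\le n^{-2/5}$ with probability tending to 1. Then, for either sign, in probability,*
$$\frac{\sup_{p\in I_n}\xi_1^\pm(p,\tau_p)}{(\log n)^{2/3}}\longrightarrow2^{-2/3},\qquad \frac{\inf_{p\in I_n}\xi_1^\pm(p,\tau_p)}{(\log n)^{1/3}}\longrightarrow-2 .$$

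**Remark 2.1.** In particular, with probability tending to 1,
$$\sup_{p\in I_n}\ \frac{2np}{np-1}\,\Big|\sqrt{np}\,\big(\|\mathcal L(A_{p,np-1})\|-1\big)-1\Big|=(1+o(1))\Big(\frac{\log n}{2n}\Big)^{2/3}.$$
The range includes bounded degrees and the connectivity threshold. One may also take for $\tau_p$ the observed average degree minus one, by Chernoff's bound and monotonicity in $p$.

### 2.2. The process of extreme eigenvalues

Let $\mathsf M(s)$ be the stationary $N\times N$ GOE process. Its entries are centered Gaussian processes, independent up to symmetry, with covariance $(1+\delta_{ij})N^{-1}\exp(-|s-s'|N^{-1/3})$. Write its eigenvalues in decreasing order as $2+N^{-2/3}\mathcal A_i^N(s)$. We use three known facts.

**Lemma 2.1.**

1. *(Sodin [23], Landon [16].) For each $k$, the process $(\mathcal A_i^N)_{i\le k}$ converges in law, locally uniformly, to a continuous process $(\mathcal A_i)_{i\le k}$, the GOE Airy line ensemble. The law of $\mathcal A_1(s)$ is the Tracy–Widom law $F_1$.*
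2. *(Bourgade, Mody and Pain [5, Theorem 1.1], at the edge.) For every $q\geq1$,*
$$\sup_N\mathbb E\Big|\sum_j(-\mathcal A_j^N(0)-\mathrm i)^{-1}-N^{1/3}\Big|^q<\infty.$$
3. *(Baslingker, Basu, Bhattacharjee and Krishnapur [3].) If $x\to\infty$ and $x\le\log N$, then*
$$\log\mathbb P\{\mathcal A_1^N(0)\ge x\}\sim-\tfrac23x^{3/2},\qquad\log\mathbb P\{\mathcal A_1^N(0)\le-x\}\sim-\tfrac1{24}x^3.$$

Our second result keeps the regularization fixed while the graph grows.

**Theorem 2.2.** *Fix $\tau>0$ and put $p(s)=(1+\tau)(1+2sn^{-1/3})/n$. For either sign,*
$$\big(\xi_i^\pm(p(s),\tau)\big)_{i\ge1,\,s\in\mathbb R}\longrightarrow\big(\mathcal A_i(s)-s^2\big)_{i\ge1,\,s\in\mathbb R}$$
*in the sense of finite-dimensional distributions.*

The third shows that a single run of the process displays the whole Tracy–Widom law.

**Theorem 2.3.** *Fix $1<d_1<d_2$ and $x\in\mathbb R$. The proportion of $p\in[d_1/n,d_2/n]$ with $\xi_1^\pm(p,np-1)\le x$ converges in probability to $F_1(x)$.*

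**Remark 2.2.** Hence $\|\mathcal L(A_{p,np-1})\|\le1+(np)^{-1/2}$ during a fraction $F_1(0)\approx0.83$ of the time.

## 3. Uniform estimates for the inverse of the Bethe Hessian matrix

Fix $\delta\in(0,10^{-3}]$ and $d_0>1$. Let $d\in[d_0,(\log n)^{C_0+1}]$ and $\theta=\pm d^{-1/2}$. All estimates are uniform in $d$. We use the time $\sigma$ defined by $p=1-e^{-\sigma d/n}$, so each edge arrives at rate $1/(n\theta^2)$. The centered Bethe Hessian matrix is
$$H_\sigma=I+\frac{\theta^2D_p-\theta A_p}{1-\theta^2}+\frac\sigma\theta\,e_*e_*^\top.\tag{3.1}$$
Its inverse is almost a martingale, and blows up near $\sigma=1$. The relevant scales are
$$h=\lfloor n^{6\delta}\rfloor^{1/3},\qquad\varepsilon_0=h/\ell,\qquad\varepsilon_1=n^\delta/\ell,\qquad\sigma_0=1-\varepsilon_0,\qquad\sigma_1=1+\varepsilon_1/2 .$$

### 3.1. Local structure of the graph

Put $\beta=10^{-3}$ and $g=\lfloor2\beta\log n/\log d\rfloor$, so that $|\theta|^g\le\sqrt d\,n^{-\beta}$. A *tangle* is a connected subgraph with at most $5g$ vertices and more edges than vertices. Let $\mathcal C$ be the union of the vertex sets of the connected subgraphs that have at most $5g$ vertices and contain a cycle. Put
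$$\pi_u=\sum_{a:\ \mathrm{dist}(a,u)\le g}d^{-2\,\mathrm{dist}(a,u)}.$$
We call a graph *$d$-tame* if it has no tangle and
$$\max_u|B_{5g}(u)|\le n^{1/50},\qquad|\mathcal C|\le n^{1/50},\qquad\frac1n\sum_u\pi_u^2\le\sqrt{\log n},\tag{3.2}$$
where $B_k(u)$ is the ball of radius $k$.

**Lemma 3.1.** *Let $\Omega$ be the event that $G(n,p)$ is $d$-tame for all $d$ in our range and all $p\le d^{1.1}/n$. Then $\mathbb P(\Omega)\to1$.*

*Proof.* Tameness is preserved by deleting edges and by increasing $d$. Our range is covered by $O(\log\log n)$ intervals $[d,d^{1.1}]$. So it suffices to show that $G(n,d^{3/2}/n)$ fails to be $d$-tame with probability $O((\log n)^{-1/2})$.

We have $(d^{3/2})^{5g}\le n^{0.015}$. The expected number of minimal tangles is therefore at most $n^{-0.98}$, and $\mathbb E|\mathcal C|\le n^{0.016}$. By comparison with a branching process, the size of a ball of radius $k$ has $L^q$ norm at most $C_qd^{3k/2}$. In particular $\mathbb E\pi_u^2\le C$. Markov's inequality finishes the proof. ∎

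We now modify the process, using a switching time $r\in[\sigma_0,\sigma_1]$. Call a pair $\{u,v\}$ *admissible* if $u\ne v$, it is not an edge, and adding it creates no tangle.

- Arrivals of inadmissible pairs are ignored.
- At time $r$, or earlier if (3.2) fails, the graph is frozen. From then on $dH_\sigma=I\,d\sigma+dW_\sigma$, where $W$ is an independent symmetric Brownian motion with entry variances $(1+\delta_{uv})\sigma/n$.

On $\Omega$, the process with $r=\sigma_1$ is exactly (3.1). The modified graph always satisfies (3.2) up to a factor 3, even after its last edge. An inadmissible pair has $v\in B_{5g}(u)$ or $u,v\in\mathcal C$. Hence each vertex lies in $O(n^{1/50})$ inadmissible pairs.

Let $P_{ab}$ be the sum of $\theta^{\text{length}}$ over the non-backtracking walks from $a$ to $b$ of length at most $g$. Each ball of radius $g+1$ has at most one cycle. It therefore contains at most two such walks of any given length between two given vertices. Thus
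$$|P_{ab}|\le C|\theta|^{\mathrm{dist}(a,b)},\qquad\sum_aP_{au}^4\le C\pi_u,\qquad P_{uu}=1\ \text{ for }u\notin\mathcal C.$$

### 3.2. The effect of one edge

For a pair $\{u,v\}$ let $E=(e_u,e_v)$ and $T=\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Adding this edge changes $H$ by $EJE^\top$, where $J=(I+T)^{-1}-I$.

**Lemma 3.2.** *Let $R$ be positive definite with $\max|R_{ab}-P_{ab}|=o(1)$, and put $x_u=R_{uu}-1$. Let $\{u,v\}$ be admissible and $N_e=E^\top(R-I)E$. Then $R^{-1}+EJE^\top$ is positive definite, with inverse $R+REKE^\top R$, where*
$$K=(T^{-1}-N_e)^{-1}=\frac{1}{(1-\theta R_{uv})^2-\theta^2x_ux_v}\begin{pmatrix}\theta^2x_v&\theta(1-\theta R_{uv})\\ \theta(1-\theta R_{uv})&\theta^2x_u\end{pmatrix}.\tag{3.3}$$
*Moreover $|R_{uv}|\le1+o(1)$ and $x_ux_v=o(1)$, so the denominator is bounded below. If $K^P$ is defined in the same way from $P$, then adding the edge changes $P$ by $PEK^PE^\top P+O(|\theta|^g)$, entrywise.*

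*Proof.* The new ball $B_{g+1}(u)$ has at most one cycle. If $\mathrm{dist}(u,v)\le g$ in the old graph, this cycle uses the new edge. Then $P_{uu}=P_{vv}=1$ and $|P_{uv}|\le1$. Otherwise $P_{uv}=0$. In that case $u$ and $v$ cannot both have closed non-backtracking walks of positive length at most $g$, since these would meet on the cycle. So $P_{uu}=1$ or $P_{vv}=1$. This proves the bounds on $R_{uv}$ and $x_ux_v$.

For $t\in[0,1]$, the matrix
$$I+J(I+tN_e)=(I+T)^{-1}(I-tTN_e)\tag{3.4}$$
is therefore invertible. Hence $(I+tN_e)^{-1}+J$, which is positive definite at $t=0$, is positive definite at $t=1$. This is equivalent to $R^{-1}+EJE^\top>0$. Woodbury's formula gives (3.3).

Finally, expand $K^P=\sum_{k\geq0}(TN_e^P)^kT$. Then $PEK^PE^\top P$ is a sum over distinct non-backtracking walks in $B_{g+1}(u)$ that use the new edge. It includes all such walks of length at most $g$. The longer ones contribute $O(|\theta|^g)$. ∎

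### 3.3. Estimates up to the critical time

Define $R_\sigma=(H_\sigma+\gamma_\sigma)^{-1}$ and $a_k=n^{-1}\operatorname{tr}R^k$, where the scalar $\gamma$ solves
$$\gamma_0=0,\qquad d\gamma_\sigma=(a_1-1)\,d\sigma,$$
apart from one upward jump of size $\varepsilon_0\varepsilon_1/2$ at $\sigma_0$. This jump postpones the blow-up by $\varepsilon_1$. Accordingly, put $\varepsilon=1-\sigma$ for $\sigma<\sigma_0$, and $\varepsilon=1+\varepsilon_1-\sigma$ afterwards. Set
$$S=\ell\varepsilon\ge n^\delta/2,\qquad\Gamma=n^{1/4}\varepsilon^{-5/4}.$$
We shall use repeatedly that
$$\Gamma/n=\varepsilon S^{-9/4}\le1/\ell,\qquad\Gamma^2/n=\varepsilon^{-1}S^{-3/2}.$$

The indices $a,b$ now range over $[n]\cup\{*\}$, with $R_{ab}=e_a^\top Re_b$ and $P_{*a}=P_{a*}=\mathbf 1_{a=*}$. The indices $u,v$ range over $[n]$. Put
$$\mathbf r_a=Re_a,\qquad M=\max_a|\mathbf r_a|^2,\qquad Z_{ab}=R_{ab}-P_{ab}.$$

**Lemma 3.3.** *Uniformly in $r$, w.o.p. for all $\sigma\le\sigma_1$, the matrix $R_\sigma$ is positive definite and*
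$$M\prec\varepsilon^{-1},\qquad\max|Z_{ab}|\prec n^{-\beta},\qquad|x|^2\prec n^{-1/10}\Gamma,\qquad a_4\prec\varepsilon^{-5},$$
$$|a_1-1|\le C\varepsilon_1,\qquad|\gamma|\le C\varepsilon_0\varepsilon_1.$$
*Just before $\sigma_0$, w.o.p.,*
$$\ell^2|\gamma|+h\ell|a_1-1|+h|\varepsilon_0a_2-1|+|\varepsilon_0^3a_3-1|\le h^{-1/8}.\tag{3.5}$$

*Proof.* Choose $\kappa>0$ much smaller than $\delta$. Write $\lesssim$ for an inequality up to a factor $n^{C\kappa}$, with $C$ absolute. Stop the process when one of the following fails:
$$|\varepsilon a_2-1|\le\frac1{\log n},\quad M\le\frac{n^\kappa}\varepsilon,\quad a_4\le\frac{n^\kappa}{\varepsilon^{5}},\quad|x|^2\le\Gamma,\quad\max|Z_{ab}|\le n^{-\beta/2}.\tag{3.6}$$
We prove stronger bounds up to and including the stopping time. It follows that w.o.p. the process is not stopped.

Before that time $R$ is positive definite, by Lemma 3.2 and continuity. Its entries are bounded, and
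$$\|R\|\le(na_4)^{1/4}\lesssim\Gamma,\qquad a_3\lesssim\varepsilon^{-3},\qquad a_{4+j}\lesssim\Gamma^j\varepsilon^{-5}.$$
Since $R_{au}^4\le16P_{au}^4+4Z_{au}^2R_{au}^2$, we also have
$$\frac1n\sum_{a,u}R_{au}^4\le C\chi,\qquad\chi:=\sqrt{\log n}+\frac{n^{-\beta/2}}\varepsilon,\qquad\int_0^{\sigma_1}\chi\,d\sigma=O(\sqrt{\log n}).$$

For a function $f$ of a pair, put $\mathsf R[f]=(n\theta^2)^{-1}\sum f(\{u,v\})$, summed over admissible pairs. The *drift* of a process $Y$ is its derivative between jumps plus $\mathsf R[\Delta Y]$. Its *variance rate* is $\mathsf R[|\Delta Y|^2]$. If $Y\ge0$ has drift at most $\alpha_\sigma Y$, the maximal inequality for supermartingales gives
$$\mathbb P\Big\{Y_\sigma\le n^mY_0\exp\textstyle\int_0^\sigma\alpha\ \text{ for all }\sigma\Big\}\ge1-n^{-m}.\tag{3.7}$$
A jump by a bounded factor at $\sigma_0$ only changes a constant.

**The drift of $R$.** By Lemma 3.2, this drift is $R\,\Xi R$, where
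$$\Xi=\mathsf R[EKE^\top]-\theta^{-1}e_*e_*^\top-(a_1-1)I.$$
Formula (3.3) gives
$$K_{uv}=\theta+\theta^2R_{uv}+O\big(\theta^2(R_{uv}^2+|x_ux_v|)\big),\qquad K_{uu}=\theta^2x_v+O\big(\theta^2(R_{uv}^2+x_v^2)\big).$$
The terms $\theta$ and $\theta^2x_v$ cancel the last two terms of $\Xi$, except on inadmissible pairs. Hence
$$\|\Xi\|\le\frac Cn\big(\|R\|+M+|x|^2+\sqrt d\,n^{1/50}\big)\lesssim\frac\Gamma n.\tag{3.8}$$

In the Brownian phase, $P$ is constant and $dR=-R\,dW\,R+n^{-1}R^3d\sigma$. The martingale part has the covariance of jumps $RETE^\top R$ at rate $1/(2n\theta^2)$ for every ordered pair $(u,v)$. Itô's formula thus gives the computations below with $\Xi=R/n$, with $K=T$, and without terms of order three or more in the jumps. We therefore write them only for the jump phase. Throughout, $q\ge6$ is an arbitrary even integer.

**Bounding $M$.** The jump of $\mathbf r_a$ is
$$z=K_{uv}(R_{au}\mathbf r_v+R_{av}\mathbf r_u)+K_{uu}R_{au}\mathbf r_u+K_{vv}R_{av}\mathbf r_v.$$
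We have $K_{uv}^2\le\theta^2(1+C|R_{uv}|+C|x_v|)$, and the average over $v$ of $|R_{uv}|+|x_v|$ is $\lesssim\sqrt{\Gamma/n}$. So the two squares from the first bracket contribute at most $(1+o(1))|\mathbf r_a|^2/\varepsilon$ to $\mathsf R[|z|^2]$. Their cross term contributes at most $C|\mathbf r_a|^2\sqrt{a_4/n}$. The squares of the last two terms contribute at most $C|\mathbf r_a|^2M|x|^2/n$. Therefore
$$\mathsf R[|z|^2]\le(1+o(1))|\mathbf r_a|^2/\varepsilon .$$
In the same way, with $Y=\sum_a|\mathbf r_a|^q$,
$$\mathsf R[\langle\mathbf r_a,z\rangle^2]\le\frac Cn\big(\|R\|^2+M|x|^2\big)|\mathbf r_a|^4\lesssim\frac{\Gamma^2}n|\mathbf r_a|^4,$$
$$\sum_a\mathsf R[|z|^q]\le\frac Cn\sum_{a,u,v}R_{au}^4\big(|\mathbf r_v|^q+x_v^2|\mathbf r_u|^q\big)\le C\chi Y.$$
The drift of $\mathbf r_a$ is $R\,\Xi\mathbf r_a$, and $\|R\,\Xi\|\lesssim\Gamma^2/n$. Insert these bounds into
$$|\mathbf r+z|^q\le|\mathbf r|^q+q|\mathbf r|^{q-2}\langle\mathbf r,z\rangle+\tfrac{q+1}2|\mathbf r|^{q-2}|z|^2+C|\mathbf r|^{q-4}\langle\mathbf r,z\rangle^2+C|z|^q.$$
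We find that $Y$ has drift at most $((q/2+1)/\varepsilon+C\chi)Y$. It decreases at $\sigma_0$, and $Y_0=n+1$. Since $q$ is arbitrary, (3.7) gives $M\prec1/\varepsilon$.

**Bounding $Z$.** An edge can change $P_{ab}$ only if, up to symmetry, $u\in B_g(a)$ and $v\in B_g(b)\cup B_g(u)\cup\mathcal C$. Such edges arrive at total rate at most $n^{-0.9}$. Also $\mathsf R[(\Delta R_{ab})^2]\le C(M^2+M|x|^2)/n$. Together with (3.8), this shows that the drift and the variance rate of each $Z_{ab}$ are $\lesssim S^{-9/4}$ in absolute value.

To control large jumps, write
$$\Delta Z=ZEKE^\top R+PEKE^\top Z+PE(K-K^P)E^\top P+O(|\theta|^g).$$
Let $\zeta_u=\sum_aZ_{au}^q$ and $Y=n^{5-\beta q}+\sum_{a,b}Z_{ab}^q$. The sum of the $q$th powers of the entries of the first term is at most
$$C\theta^2\zeta_u\sum_b(R_{bv}^4+x_v^2R_{bu}^4),$$
plus the same expression with $u,v$ exchanged. Applying $\mathsf R$ gives at most $C\chi Y$. The second term is treated identically, using $\pi$.

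For the third term we use $K-K^P=KE^\top ZEK^P$. Up to a factor $C\theta^2$, this matrix is bounded entrywise by $\operatorname{diag}(|Z_{vv}|,|Z_{uu}|)$ plus
$$|Z_{uv}|+(|x_v|+\mathbf 1_{v\in\mathcal C})|Z_{uu}|+(|x_u|+\mathbf 1_{u\in\mathcal C})|Z_{vv}|.$$
The diagonal matrix contributes at most $Cn^{-1}\sum_{u,v}\pi_u^2Z_{vv}^q\le C\chi Y$. The rest contributes at most $Cn^{1/25}(\Gamma/n)Y\le Y$. The term $O(|\theta|^g)$ contributes at most $n^{5-\beta q}$.

Now use $(y+z)^q\le y^q+qy^{q-1}z+C(y^{q-2}z^2+z^q)$, and $|y|^{q-j}\le n^{j\beta}(y^q+n^{-\beta q})$ for $j=1,2$. The drift of $Y$ is at most $C(\chi+n^{3\beta}S^{-9/4})Y$, and $\int S^{-9/4}d\sigma\le1/\ell$. At $\sigma_0$ the entries of $Z$ change by at most $\varepsilon_0\varepsilon_1M\le n^{-\beta}$. So (3.7) gives $\max|Z_{ab}|\prec n^{-\beta}$.

**Bounding $x$.** The vector $x$ has drift of norm at most $\sqrt n\,M\|\Xi\|$. Its variance rate is at most $C(M^2+\chi|x|^2)$, and its jumps satisfy $|\Delta x|^2\le CM$.

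Put $w=n^{1/20}\Gamma^{-1/2}x$. The growth of $\Gamma$ only contracts $w$. Apart from that, $w$ has drift of norm at most $\chi$ and variance rate at most $C\chi(1+|w|^2)$. Its jumps are at most 1, except at $\sigma_0$, where $|\Delta x|\lesssim\sqrt n\,\varepsilon_1$ and $1+|w|$ changes by a bounded factor. Applying (3.7) to $(1+|w|^2)^q$ gives $|w|\prec1$.

**Bounding the traces.** Let $Q_i=E^\top R^iE$ and $q_i=\operatorname{tr}Q_i$. The jump of $\operatorname{tr}R^k$ is $k\operatorname{tr}(KQ_{k+1})$ plus a linear combination of terms
$$\operatorname{tr}(KQ_{i_1}\cdots KQ_{i_j}),\qquad j\ge2,\quad i_l\ge2,\quad\textstyle\sum_l i_l=k+j.\tag{3.9}$$
The sequence $q_i$ is log-convex, with $q_1\le C$ and $q_2\le2M$. Hence $q_{i_1}\cdots q_{i_j}\le CMq_k$, and the mean of $q_k^2$ over all pairs is at most $CMa_{2k-2}$.

The linear term and the continuous motion contribute $kn^{-1}\operatorname{tr}(\Xi R^{k+1})$ to the drift of $a_k$. This is $\lesssim\Gamma a_{k+1}/n$ in absolute value.

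In (3.9), replace $K$ by $T$ and sum over all ordered pairs with weight $1/(2n\theta^2)$. We have $\|K-T\|\le C\theta^2\|N_e\|$. The mean of $\|N_e\|^2$ and the proportion of inadmissible pairs are both $\lesssim\Gamma/n$. By Cauchy–Schwarz, the resulting error in the drift is $\lesssim M(Ma_{2k-2}\Gamma/n)^{1/2}$. After the replacement:

- A term with $j=2$ contributes exactly $a_{i_1}a_{i_2}+a_{k+2}/n$.
- The term with $j=k=3$ has a factor $(R^2)_{uv}$, so it contributes $O(M^2\sqrt{a_4/n})$.
- The terms with $k=4$ and $j\ge3$ contribute $O(M^2a_3+M^4)$.

The same bounds show that $a_k$ has jumps $\lesssim\Gamma^{k-1}M/n$ and variance rate
$$\lesssim\frac{a_{2k+2}+\Gamma Ma_{2k}}{n^2}+\mathbf 1_{k\ge2}\frac{M^3a_{2k-2}}n .$$
We obtain the following table. All bounds in it are up to a factor $n^{C\kappa}$, and $|\Lambda|\le C(a_3^2+M^4)$.

| | drift | variance rate | jumps |
|---|---|---|---|
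| $a_1$ | $O(\Gamma/(n\varepsilon))$ | $(\Gamma/n)^2/\varepsilon$ | $\Gamma/n$ |
| $a_2$ | $a_2^2+\varepsilon^{-2}O(S^{-9/4}+\sqrt{\Gamma/n})$ | $\varepsilon^{-3}S^{-9/2}+\varepsilon^{-4}/n$ | $S^{-9/4}$ |
| $a_3$ | $3a_2a_3+O(\varepsilon^{-4}/S)$ | $\varepsilon^{-7}/S$ | $\varepsilon^{-3}/S$ |
| $a_4$ | $4a_2a_4+\Lambda+O(\varepsilon^{-6}S^{-1/4})$ | $\varepsilon^{-11}/S$ | $\varepsilon^{-5}S^{-1/2}$ |

In particular, $1/a_2$ has drift $-1+O(S^{-9/4}+\sqrt{\Gamma/n})$, variance rate $\varepsilon S^{-9/2}+1/n$ and jumps $\ell^{-2}$, in the same sense. Apply Freedman's inequality on dyadic ranges of $\varepsilon$, successively to $a_1$, $1/a_2$ and $\varepsilon^3a_3$. W.o.p., for $\sigma<\sigma_0$,
$$|a_1-1|\lesssim\frac\Gamma n,\quad|\gamma|\lesssim\frac{S^{-1/4}}{\ell^2},\quad\Big|\frac1{a_2}-\varepsilon\Big|\lesssim\frac{S^{-5/4}}\ell+n^{-3/8},\quad|\varepsilon^3a_3-1|\lesssim S^{-1/2}.$$
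This proves (3.5).

At $\sigma_0$, the matrix $R$ becomes $R(I+\gamma_*R)^{-1}$ with $\gamma_*=\varepsilon_0\varepsilon_1/2$. Each $a_k$ decreases by at most $k\gamma_*a_{k+1}$, and $a_2$ decreases by $2\gamma_*a_3+O(\gamma_*^2a_4)$. So $1/a_2$ increases by $\varepsilon_1$, with relative error $\lesssim n^{-\delta}$. This matches the jump of $\varepsilon$. Continuing with the table, we get up to time $\sigma_1$ that
$$|\varepsilon a_2-1|\lesssim n^{-\delta},\qquad\varepsilon^3a_3\le2,\qquad|a_1-1|\le C\varepsilon_1,\qquad|\gamma|\le C\varepsilon_0\varepsilon_1.$$
Finally, these bounds and $M\prec1/\varepsilon$ show that $\varepsilon^4a_4$ has drift $\prec\varepsilon^{-2}$. Its martingale part is $\prec\varepsilon^{-1}$. Thus $a_4\prec\varepsilon^{-5}$, and every condition in (3.6) has been improved. ∎

## 4. Uniform concentration along the graph process

### 4.1. Comparison with Dyson Brownian motion

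Let $\mu_1(s)\le\mu_2(s)\le\cdots$ be the eigenvalues of $\ell^2H_{1+s/\ell}$, for the modified process with $r=\sigma_1$. Let $\mathcal F$ be the history up to time $\sigma_0$.

Let $B(t)$ denote a symmetric Brownian motion with entry variances $(1+\delta_{ij})t$. Let $\mu_i^G(s)$ be the increasing eigenvalues of $2h^2+sh+B(h+s)$ in dimension $N=h^3$. By Brownian scaling, as processes in $s$,
$$\mu_i^G(s)\overset{d}=-\sqrt t\,\mathcal A_i^N\big(\tfrac h2\log t\big)+h^2(1-\sqrt t)^2,\qquad t=1+s/h.\tag{4.1}$$

**Theorem 4.1.** *Fix indices $m_1,\dots,m_k$, and let $s_1,\dots,s_k$ be bounded. Put $Y=(\mu_{m_j}(s_j))_j$ and $Y^G=(\mu^G_{m_j}(s_j))_j$. Let $\mathcal B$ be a product of closed intervals whose finite endpoints lie in $[-\log n,\log n]$. Then, uniformly in $\mathcal B$, w.o.p.,*
$$\mathbb P\{Y\in\mathcal B\mid\mathcal F\}\le(1+o(1))\,\mathbb P\{Y^G\in\mathcal B^{n^{-c}}\}+O(n^{-\infty}),$$
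$$\mathbb P\{Y^G\in\mathcal B\}\le(1+o(1))\,\mathbb P\{Y\in\mathcal B^{n^{-c}}\mid\mathcal F\}+O(n^{-\infty}).$$

**Remark 4.1.** The relative error lets us reach events of probability near $n^{-1/3}$. The conditioning makes distant times almost independent. Theorem 2.1 needs both features.

*Proof.* We work conditionally on $\mathcal F$. By Markov's inequality, an event of probability $O(n^{-\infty})$ w.o.p. has conditional probability $O(n^{-\infty})$. The same holds after integration over $r$.

**The observables.** Put $\eta=n^{-\nu}$, with $\nu>0$ much smaller than $\delta$. For a symmetric matrix with eigenvalues $\mu_i$ and a real centering $c_0$, define on the upper half-plane
$$\Phi(z)=-\sum_i\log(\mu_i-z)-c_0z,\qquad X(z)=\Phi'(z).$$
For $\ell^2H$ we take $c_0=\ell$. Define also
$$\Psi(y)=\frac1\pi\big(\operatorname{Im}\Phi(y+\mathrm i\eta)-\eta\operatorname{Re}X(y+\mathrm i\eta)\big)=\sum_i\varphi\Big(\frac{\mu_i-y}\eta\Big),$$
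where $\varphi(t)=\frac2\pi\int_t^\infty(1+w^2)^{-2}dw$. For $|y|\le2\log n$, the eigenvalues above $y+\sqrt\eta$ contribute at most $C\eta^{3/2}(\log n)^2\operatorname{Im}X(\mathrm i)$. So, for fixed $m$,
$$\begin{aligned}\mu_m\le y-\sqrt\eta\ &\Longrightarrow\ \Psi(y)\ge m-o(1),\\ \mu_m\ge y+\sqrt\eta,\ \ |X(\mathrm i)|\le1/\eta\ &\Longrightarrow\ \Psi(y)\le m-1+o(1).\end{aligned}\tag{4.2}$$

Let $\mathbf O$ be a vector listing, for each time $s_j$, the value $X_j(\mathrm i)$ and boundedly many values $\Psi_j(y)$. Each real coordinate has the form $\mathfrak D\Phi$. Here $\mathfrak D$ is a bounded combination of $\operatorname{Im}$, $\operatorname{Re}\partial_z$ and $\operatorname{Im}\partial_z$ at one point; it kills real constants. Let $\mathcal U$ be the set where $\max_j|X_j(\mathrm i)|\ge1/\eta$.

**From test functions to small probabilities.** Suppose that a family $(\mathbf O^r)$ satisfies
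$$\sup_{r,r'}|\mathbb EF(\mathbf O^r)-\mathbb EF(\mathbf O^{r'})|\le\|F\|_{C^4}\Big(n^{-c}\sup_r\mathbb P\{\mathbf O^r\in(\operatorname{supp}\nabla F)^{n^{-c}}\}+O(n^{-\infty})\Big)\tag{4.3}$$
for all smooth $F$ that are constant on $\mathcal U$. Then, for fixed $\alpha>0$ and every Borel set $\mathcal V\supset\mathcal U$,
$$\mathbb P\{\mathbf O^r\in\mathcal V\}\le(1+o(1))\mathbb P\{\mathbf O^{r'}\in\mathcal V^\alpha\}+O(n^{-\infty}).\tag{4.4}$$
Indeed, fix $m$ and put $b_j=\sup_r\mathbb P\{\mathbf O^r\in\mathcal V^{j\alpha/m}\}$. Apply (4.3) to a cutoff that equals 1 on $\mathcal V^{j\alpha/m}$ and vanishes outside $\mathcal V^{(j+1/2)\alpha/m}$. For $j<m$ this gives
$$b_j\le\mathbb P\{\mathbf O^{r'}\in\mathcal V^\alpha\}+Cn^{-c}b_{j+1}+O(n^{-\infty}).$$
Iterating proves (4.4), since $m$ is arbitrary. We now verify (4.3) for two families.

**Replacing the last edges by Brownian motion.** Let $\mathbf O^r$ correspond to the switching time $r\in[\sigma_0,\sigma_1]$. At an observation time put $G=(H-z/\ell^2)^{-1}$ and $w=\gamma+z/\ell^2$. Then
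$$G=R+wR(I+wG)R,\qquad G^2=R(I+wG)^2R.\tag{4.5}$$
So Lemma 3.3 gives, w.o.p.,
$$|G_{ab}-R_{ab}|+|\partial_zG_{ab}|\le\iota:=n^{10\delta}/\ell.$$
In particular $|\operatorname{Im}G_{ab}|\le\iota$.

By Itô's formula and the backward equation for $W$, the derivative of $\mathbb EF(\mathbf O^r)$ in $r$ is the expected difference of the jump and Brownian generators applied to $F$, on the event that the graph was not frozen before $r$. Each generator adds the same increment to all matrices observed after $r$. Both expressions are bounded by a power of $n$, so we may assume the bounds of Lemma 3.3.

Let $\{u,v\}$ be admissible and now put $N_e=E^\top(G-I)E$. By (3.4), adding the edge changes $\Phi$ by a real constant plus
$$-\log\det(I-TN_e)=2\theta G_{uv}+\theta^2\big(G_{uv}^2+(G_{uu}-1)(G_{vv}-1)\big)+\mathrm{Rem}.\tag{4.6}$$
By Lemma 3.2, the determinant is close to a positive number that is bounded below. The logarithm is the principal one, because interlacing bounds the change of $\operatorname{Im}\Phi$ by $\pi$. The remainder is analytic in $N_e$, is real for real $N_e$, and has gradient $O(\theta^2\|N_e\|^2)$. Hence $|\mathfrak D\,\mathrm{Rem}|\le C\theta^2\|N_e\|^2\iota$, and $\mathbf O$ jumps by $O(|\theta|\iota)$.

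Expand $F$ to second order, keep the terms of order $\theta$ and $\theta^2$, and sum over all ordered pairs with weight $1/(2n\theta^2)$. The term of order $\theta$ cancels the effect of the drift $\theta^{-1}e_*e_*^\top$ of $H$. The terms of order $\theta^2$ give
$$\nabla F\cdot\mathfrak D\,\frac{\operatorname{tr}G^2+(\operatorname{tr}G-n)^2}{2n}+\frac1n\sum_{u,v}\nabla^2F(\mathfrak DG_{uv},\mathfrak DG_{uv}),\tag{4.7}$$
which is exactly the Brownian generator. The error, including inadmissible pairs, is at most $C\|F\|_{C^3}$ times
$$\frac\iota n\sum_{u\ne v}\big(\|N_e\|^2+\iota^2\big)+\sqrt d\,n^{1/50}\iota\prec\ell\,n^{-1/10+10\delta}.$$
Here we used $|x|^2\prec n^{-1/10}\Gamma$. The error vanishes unless $\mathbf O^r$ is within $C\iota$ of $\operatorname{supp}\nabla F$. Since $\sigma_1-\sigma_0\le2n^{2\delta}/\ell$, integration over $r$ proves (4.3).

**Reducing to a diagonal initial condition.** For a finite sequence $\rho$ of nonnegative numbers, put $\mathfrak p_k=\sum_i\rho_i^k$ and
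$$\mathsf H_s(\rho)=\operatorname{diag}(h/\rho_i)+t\,\mathfrak p_1+B(ht),\qquad t=1+s/h,\qquad c_0=\mathfrak p_1/h.$$
Indices with $\rho_i=0$ are deleted. Let $\mathbf O(\rho)$ be the corresponding observable.

Take for $\rho$ the eigenvalues of $h\ell^{-2}R$ just before $\sigma_0$. By Lemma 3.3,
$$|\mathfrak p_2-h|+|\mathfrak p_3-1|\le h^{-1/8},\qquad\mathfrak p_4\le h^{-4/5}.\tag{4.8}$$
By orthogonal invariance and (3.5), the process $\ell^2H_{1+s/\ell}$ with $r=\sigma_0$ has the spectrum of $\mathsf H_s(\rho)$, up to a shift $O(h^{-1/8})$. The centerings also differ by $O(h^{-1/8})$. These changes alter $X_j(\mathrm i)$ by $O(h^{-1/8})(1+|X_j(\mathrm i)|)$. They alter $\mathbf O$ by $o(1)$ when $\max_j|X_j(\mathrm i)|\le2/\eta$. So they are absorbed by the neighborhood in (4.4).

The sequence $\rho'$ with $h^3$ entries equal to $1/h$ gives the reference matrix in (4.1). It also satisfies (4.8). It remains to pass from $\rho$ to $\rho'$.

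**Changing the initial condition.** Put $\mathsf u(\rho)=\mathbb EF(\mathbf O(\rho))$. We claim that, for any $O(n)$ numbers $\rho_i\le h^{-1/5}$,
$$\partial_i\mathsf u(\rho)=c_2\rho_i+c_3\rho_i^2+O(\mathfrak b\rho_i^3),\qquad|c_2|+|c_3|\le C\mathfrak b,\tag{4.9}$$
where $c_2,c_3$ do not depend on $i$ and
$$\mathfrak b=\|F\|_{C^4}\Big(h^{1/100}\,\mathbb P\{\mathbf O(\rho)\in(\operatorname{supp}\nabla F)^{n^{-c}}\}+O(n^{-\infty})\Big).$$

Let $\rho^\circ$ be $\rho$ with $\rho_i$ deleted, and mark the corresponding objects with a circle. Put $f(a,b)=\mathsf u(\rho^\circ,a,b)$ on $[0,h^{-1/5}]^2$. Let $B_1$ and $B_2$ be the off-diagonal and diagonal blocks of $B(ht)$ belonging to the two new indices. With $\zeta=z-t(a+b)$, Schur's formula gives, up to a real constant,
$$\Phi(z)=\Phi^\circ(\zeta)-\frac{(a+b)z}h-\log\det\big(I-\operatorname{diag}(a,b)\,Q(\zeta)\big),\tag{4.10}$$
where
$$Q(\zeta)=\frac1h\Big(B_1^\top(\mathsf H^\circ-\zeta)^{-1}B_1-t\mathfrak p_1^\circ-B_2+\zeta\Big)=\Big(tX^\circ(\zeta)+\frac\zeta h\Big)I+\widetilde Q(\zeta).$$
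Given the old block at all times, $\widetilde Q$ is a centered Gaussian polynomial of degree two. Its variance is $O(1+\|(\mathsf H^\circ-\zeta)^{-1}\|_{HS}^2)$.

At $a=b=0$, (4.10) gives $\partial_a\mathfrak D\Phi=\mathfrak D\widetilde Q_{11}$, so $\partial_af(0,0)=0$. Absorbing $b$ into $\rho^\circ$, we get
$$\partial_af(0,b)=0\quad\text{for all }b.\tag{4.11}$$

Next we bound the derivatives of $f$. If the observable at $(a,b)$ lies in $\operatorname{supp}\nabla F$, then all $|X_j(\mathrm i)|\le1/\eta$. By interlacing, the corresponding values of $X_j^\circ$ are $O(1/\eta)$. Their imaginary parts control the Hilbert–Schmidt norms of the resolvents. Hence $X^\circ$ and its first five derivatives are at most $\eta^{-C}$ at all relevant $\zeta$. By Gaussian tail bounds, the same holds for $Q$ outside an event of probability $O(n^{-\infty})$.

For small $\nu$, (4.10) then bounds the first four derivatives of $F(\mathbf O)$ by $C\|F\|_{C^4}h^{1/100}$. It also shows that $\mathbf O$ varies by at most $n^{-c}$ over the square, which contains the point $(\rho_i,0)$. On the exceptional event we use $\operatorname{Im}Q\ge\eta/h$, which gives
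$$\|(\operatorname{diag}(a,b)^{-1}-Q)^{-1}\|\le h/\eta.$$
There the derivatives are bounded by polynomials in $n$ and the Gaussian entries. So all derivatives of $f$ of orders one to four are $O(\mathfrak b)$.

The function $f$ is symmetric. By (4.11) and Taylor's formula,
$$f_a(\rho_i,0)=\rho_if_{bb}(0,0)+\tfrac12\rho_i^2f_{bbb}(0,0)+O(\mathfrak b\rho_i^3).$$
Since $f_{abb}(0,0)=0$, we may replace $(0,0)$ by $(\rho_i,0)$ on the right with the same error. But $f(\rho_i,b)=\mathsf u(\rho,b)$ does not depend on $i$. This proves (4.9).

Now let $\rho''$ have $\lfloor h^{3/2}\rfloor$ equal entries and $\mathfrak p_3(\rho'')=1$. Then $\mathfrak p_2(\rho'')\le h^{1/2}$ and $\mathfrak p_4(\rho'')=O(h^{-1/2})$. For $0\le\phi\le\pi/2$, consider the concatenation
$$(\alpha_1\cos\phi\,\rho,\ \alpha_1\sin\phi\,\rho',\ \alpha_2\rho''),\qquad\alpha_2^3=1-\cos^3\phi-\sin^3\phi,\qquad\alpha_1^2=1-\alpha_2^2\,\mathfrak p_2(\rho'')/h.$$
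This path joins $\rho$ to $\rho'$. Along it,
$$\mathfrak p_2=h+\alpha_1^2\cos^2\phi\,(\mathfrak p_2(\rho)-h),$$
$$\mathfrak p_3=1+(\alpha_1^3-1)(1-\alpha_2^3)+\alpha_1^3\cos^3\phi\,(\mathfrak p_3(\rho)-1).$$
By (4.8), both have total variation $O(h^{-1/8})$. The same bound holds for $\sum_i\int\rho_i^3|d\rho_i|$. Integrating (4.9) along the path proves (4.3) for this family.

**Summary.** Inequality (4.4) now holds in both directions between the graph and the reference matrix. For the latter, $|X_j(\mathrm i)|\prec1$ by Lemma 2.1(2) and (4.1). Here the bounded shift in (4.1) is harmless, since $|X(z)-X(z')|\le C\operatorname{Im}X(z')$ on compact subsets of the upper half-plane. Taking $\mathcal V=\{\max_j|X_j(\mathrm i)|\ge1/(2\eta)\}$, we deduce that for the graph as well,
$$\max_j|X_j(\mathrm i)|<1/(2\eta)\quad\text{w.o.p.}\tag{4.12}$$
So the condition $\mathcal V\supset\mathcal U$ can be dropped.

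For a side $[y_j,y_j']$ of $\mathcal B$, impose the conditions
$$\Psi_j(y_j-\sqrt\eta)\le m_j-\tfrac34,\qquad\Psi_j(y'_j+\sqrt\eta)\ge m_j-\tfrac14,$$
omitting those with an infinite endpoint. Apply (4.4) to the resulting set with $\alpha=1/4$. By (4.2), this gives both assertions with $\mathcal B$ enlarged by $2\sqrt\eta$. ∎

The same computation controls short time intervals.

**Lemma 4.1.** *Let $|y|\le\log n$. W.o.p., for all $0\le s\le n^{-30\delta}$,*
$$\mu_1(s)\le y\ \Longrightarrow\ \mu_1(0)\le y+1,\qquad\mu_1(s)\ge y\ \Longrightarrow\ \mu_1(0)\ge y-1.$$

*Proof.* Consider $X(\mathrm i)$ and $\Psi(y\pm\frac12)$ as processes in $\sigma$. While the bounds of Lemma 3.3 hold, (4.6) shows that their jumps are $O(|\theta|\iota)$ and their variance rates are $O(n\iota^2)$.

Their drifts are given by the first term of (4.7), up to the error estimated there. They are $O(n\iota^2)$, because $n^{-2}\sum|G_{uv}|$ and $|n^{-1}\operatorname{tr}G-1|$ are $O(\iota)$. Now $n\iota^2=\ell n^{20\delta}$, and the time interval has length $n^{-30\delta}/\ell$. By Freedman's inequality, w.o.p. these processes change by $o(1)$. The claim follows from (4.12) and (4.2). ∎

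### 4.2. From the Bethe Hessian to the Laplacian matrix

**Lemma 4.2.** *On $\Omega$, outside an event of probability $O(n^{-\infty})$, the following holds for all $|s|\le C$, all $|y|\le\log n$, and all $\tau$ with $|(1+\tau)/d-1|\le n^{-6\delta}/\ell$. If $p$ corresponds to $\sigma=1+s/\ell$ and $\varsigma$ is the sign of $\theta$, then*
$$\#\{i:\mu_i(s)<-y-2n^{-\delta}\}\le\#\{i:\xi_i^\varsigma(p,\tau)>y\}\le\#\{i:\mu_i(s)<-y+2n^{-\delta}\}.$$

*Proof.* Write $H=H_\sigma$ and $V=D_p-(d+1)I$.

**Bounding the degree matrix.** For $0<t<1$ put
$$\mathbf K(t)=t(D_p-I)+t^{-1}I-\varsigma\big(A_p-(1-t^2)\sigma d\,e_*e_*^\top\big).$$
Then $t\mathbf K(t)/(1-t^2)$ is the matrix (3.1) of the same graph, with parameter $\varsigma t$, at time $t^2\sigma d$. Lemma 3.3 applies at $t=|\theta|(1\pm1/\ell)$ and gives $\mathbf K(t)\ge-C\sqrt d\,n^{3\delta}/\ell^2$. At these two points,
$$\mathbf K(t)=\frac{d-1}{\sqrt d}H\pm\frac1{\ell\sqrt d}\big(V-2\varsigma\sigma\sqrt d\,e_*e_*^\top\big)+O(\sqrt d/\ell^2).$$
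Also $e_*e_*^\top\le R_{**}(H+\gamma)\le2(H+\gamma)$. Hence, as quadratic forms,
$$\pm V\le2d\ell\,(H+n^{4\delta}/\ell^2).\tag{4.13}$$

**Counting eigenvalues.** Now take
$$t=(1+\tau)^{-1/2}\Big(1+\frac{\tau y}{2(1+\tau)\ell^2}\Big).$$
By Sylvester's law of inertia, $t(D_p+\tau)-\varsigma A_{p,\tau}$ has exactly $\#\{i:\xi_i^\varsigma>y\}+\mathbf 1_{\varsigma=+}$ negative eigenvalues. Multiplied by $\sqrt d/(d-1)$, this matrix equals
$$H+\omega V+y'/\ell^2-\varsigma k\,e_*e_*^\top,$$
where
$$\omega=\frac{t\sqrt d-1}{d-1},\qquad\frac{y'}{\ell^2}=\frac{t\sqrt d\,(d+1+\tau)-2d}{d-1},\qquad k=\sqrt d\Big(\sigma+\frac\tau{d-1}\Big).$$
Our assumptions give $|\omega|\le Cn^{-6\delta}/(d\ell)$, $y'=y+O(n^{-6\delta})$ and $k=(2+o(1))\sqrt d$. By (4.13), the matrix lies between positive multiples of the two matrices
$$H+y_\pm/\ell^2-\varsigma k_\pm e_*e_*^\top,\qquad k_\pm=(1+o(1))k,$$
for any $y_\pm$ with $n^{-\delta}\le\pm(y_\pm-y)\le2n^{-\delta}$.

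**Removing the rank-one term.** The bound on $a_4$ shows that at most $n^{8\delta}$ of the $\mu_i(s)$ lie below $n^{3\delta}$. So we can choose $-y_\pm$ at distance at least $n^{-10\delta}$ from all the $\mu_i(s)$. Then (4.5) gives
$$e_*^\top(H+y_\pm/\ell^2)^{-1}e_*=R_{**}+o(1)=1+o(1).$$
The rank-one term thus multiplies the determinant by $1-\varsigma k(1+o(1))$. By interlacing, it adds exactly one negative eigenvalue if $\varsigma=+$, and leaves their number unchanged if $\varsigma=-$. ∎

### 4.3. Proofs of the main theorems

*Proof of Theorem 2.1.* Choose $d_0<d_1$. The quantity $-n\log(1-p)$ equals $np(1+O(p))$; we call it the intensity of $p$.

**Bounding the deviations from above.** Cover the intensities of $I_n$ by a geometric sequence of values $d$ with ratio $1+n^{-30\delta}/\ell$. It has at most $n^{1/3+31\delta}$ terms. Between consecutive terms, $\tau_p$ satisfies the condition of Lemma 4.2. Let $x\to\infty$ with $x=O((\log n)^{2/3})$. Lemmas 4.2 and 4.1, Theorem 4.1 and a union bound give
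$$\mathbb P\Big\{\sup_{p\in I_n}\xi_1^\pm(p,\tau_p)>x\Big\}\le2n^{1/3+31\delta}\,\mathbb P\{\mathcal A_1^N(0)\ge x-3\}+o(1),$$
$$\mathbb P\Big\{\inf_{p\in I_n}\xi_1^\pm(p,\tau_p)<-x\Big\}\le2n^{1/3+31\delta}\,\mathbb P\{\mathcal A_1^N(0)\le-x+3\}+o(1).$$
The failure of $\Omega$, or of the assumption on $\tau_p$, is counted only once here. By Lemma 2.1(3), these bounds tend to zero when $\frac23x^{3/2}$, respectively $\frac1{24}x^3$, equals $(\frac13+32\delta)\log n$.

**Bounding the deviations from below.** Choose intensities $d^{(1)},d^{(2)},\dots$ of points of $[d_1/n,d_2/n]$ with ratio $1+2\varepsilon_0$. There are at least $cn^{1/3-2\delta}$ of them. For each, construct the modified process from the same graph process and its own independent Brownian motion. Let $\mathcal E_l$ be the event that the $l$th process has $\mu_1(0)\le-x-1$.

Since $\sigma_0d^{(l+1)}\ge d^{(l)}$, the events $\mathcal E_1,\dots,\mathcal E_l$ depend only on the history $\mathcal F$ of the next process and on Brownian motions that it does not use. So Theorem 4.1 gives, w.o.p.,
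$$\mathbb P\{\mathcal E_{l+1}\mid\mathbf 1_{\mathcal E_1},\dots,\mathbf 1_{\mathcal E_l}\}\ge\tfrac12\mathbb P\{\mathcal A_1^N(0)\ge x+2\}-O(n^{-\infty}).$$
If $\frac23x^{3/2}=(\frac13-3\delta)\log n$, the right side is $n^{-1/3+3\delta+o(1)}$. The probability that no $\mathcal E_l$ occurs is then at most $\exp(-n^{\delta+o(1)})+o(1)$. By Lemma 4.2, $\sup_p\xi_1^\pm>x$ with probability tending to 1.

The same argument for the events $\mu_1(0)\ge x+1$ gives $\inf_p\xi_1^\pm\le-x$ when $\frac1{24}x^3=(\frac13-3\delta)\log n$.

**Summary.** Since $\delta$ is arbitrary, the two thresholds are given by
$$\tfrac23x^{3/2}=\tfrac13\log n\qquad\text{and}\qquad\tfrac1{24}x^3=\tfrac13\log n.$$
Their solutions are $(\frac12\log n)^{2/3}$ and $2(\log n)^{1/3}$. ∎

*Proof of Theorem 2.2.* Take $d=1+\tau$. Then $p(s)$ corresponds to $\sigma=1+s'/\ell$ with $s'=2s+o(1)$. By (4.1) and Lemma 2.1(1), the variables $-\mu_i^G(s')$ converge jointly to $\mathcal A_i(s)-s^2$. Theorem 4.1 transfers this convergence to $-\mu_i(s')$. Lemma 4.2 transfers it to $\xi_i^\pm(p(s),\tau)$. ∎

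*Proof of Theorem 2.3.* For fixed $d$, let $\mathbf 1_d$ be the indicator of $\xi_1^\pm(d/n,d-1)\le x$. Theorem 4.1, Lemma 4.2 and the continuity of $F_1$ show that $\mathbb E[\mathbf 1_d\mid\mathcal F]\to F_1(x)$ in probability. For fixed $d'<d$, the variable $\mathbf 1_{d'}$ is $\mathcal F$-measurable once $n$ is large. Hence
$$\mathbb E\mathbf 1_d\to F_1(x),\qquad\mathbb E\mathbf 1_d\mathbf 1_{d'}\to F_1(x)^2.$$
By dominated convergence, the average of $\mathbf 1_d$ over $[d_1,d_2]$ converges to $F_1(x)$ in $L^2$. ∎

## References

1. J. Alt, R. Ducatez, A. Knowles, Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs, *Ann. Probab.* 51 (2023).
2. Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, Law of fractional logarithm for random matrices, preprint (2025).
3. J. Baslingker, R. Basu, S. Bhattacharjee, M. Krishnapur, Optimal tail estimates in β-ensembles and applications to last passage percolation, arXiv:2405.12215.
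4. C. Bordenave, M. Lelarge, L. Massoulié, Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs, *Ann. Probab.* 46 (2018).
5. P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for β-ensembles, arXiv:2103.06841.
6. Y. Chen, X. Hu, P. Li, On concentration inequality of the Laplacian matrix of Erdős–Rényi graphs, arXiv:2502.02248.
7. L. Dall'Amico, R. Couillet, N. Tremblay, Optimal Laplacian regularization for sparse spectral community detection, arXiv:1912.01419.
8. D. Dong, T. McKenzie, The Bethe-Hessian down to the percolation threshold, arXiv:2608.16672.
9. L. Erdős, Y. Xu, Small deviation estimates for the largest eigenvalue of Wigner matrices, *Bernoulli* 29 (2023).
10. F. Götze, A. Naumov, V. Ulyanov, Asymptotic analysis of symmetric functions, *J. Theoret. Probab.* 30 (2017).
11. Y. He, A. Knowles, Fluctuations of extreme eigenvalues of sparse Erdős–Rényi graphs, arXiv:2005.02254.
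12. J. Henheik, A. Knowles, Bernoulli flow for Erdős–Rényi graphs, arXiv:2609.15566.
13. C. Hoffman, M. Kahle, E. Paquette, Spectral gaps of random graphs and applications, arXiv:1201.0425.
14. J. Huang, B. Landon, H.-T. Yau, Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs, arXiv:1712.03936.
15. J. Huang, T. McKenzie, H.-T. Yau, Ramanujan property and edge universality of random regular graphs, arXiv:2412.20263.
16. B. Landon, Edge scaling limit of Dyson Brownian motion at equilibrium for general β ≥ 1, arXiv:2009.11176.
17. B. Landon, H.-T. Yau, Edge statistics of Dyson Brownian motion, arXiv:1712.03881.
18. C. M. Le, E. Levina, R. Vershynin, Concentration and regularization of random graphs, *Random Structures Algorithms* 51 (2017).
19. J. O. Lee, K. Schnelli, Local law and Tracy–Widom limit for sparse random matrices, arXiv:1605.08767.
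20. G. Lugosi, S. Mendelson, N. Zhivotovskiy, Concentration of the spectral norm of Erdős–Rényi random graphs, *Bernoulli* 26 (2020).
21. E. Paquette, O. Zeitouni, Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm, *Ann. Probab.* 45 (2017).
22. A. Saade, F. Krzakala, L. Zdeborová, Spectral clustering of graphs with the Bethe Hessian, *NIPS* (2014).
23. S. Sodin, A limit theorem at the spectral edge for corners of time-dependent Wigner matrices, *Int. Math. Res. Not.* (2015).
24. L. Stephan, Y. Zhu, Community detection with the Bethe-Hessian, arXiv:2411.02835.
25. P. von Soosten, S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
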